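# MINIMUM RANK AND THE STABILITY OF MINIMUM TRACE FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

Let Σ be a positive definite $n\times n$ covariance matrix, $n\ge2$, of minimum rank at most $r$. It is proved that a perturbation of size ε changes the solution of minimum trace factor analysis, constrained or not, by $O(\varepsilon^{\beta_k})$, with a constant depending on Σ. Here $\beta_k=2^k/(2^{k+1}-1)$ and $k=\min\{r,\lfloor n/2\rfloor-1\}$. This exponent is the best possible for every $n$ and $r$. For $r\ge1$ factors with loadings in general position the exponent $\beta_{r-1}$ holds, and it is the best possible when $n>(r+1)^2$. For every $r\ge2$ there is an identified normal $r$-factor model whose unique variances the method estimates from $m$ observations at the exact rate $m^{-\beta_{r-1}/2}$.

Key words: factor analysis, minimum trace, minimum rank, Hölder stability, facial reduction, sampling bias.

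## Introduction

Let a positive definite $n\times n$ covariance matrix, $n\ge 2$, be written as

$$\Sigma=(\Sigma-D)+D, \tag{1}$$

with $D$ diagonal and $\Sigma-D$ Gramian (positive semidefinite). Minimum trace factor analysis (MTFA) maximizes $\operatorname{tr}D$. Its constrained version (CMTFA) also requires $D$ to be Gramian, while minimum rank factor analysis (MRFA) minimizes the rank of $\Sigma-D$. Della Riccia and Shapiro [1982] characterized the minimum trace solution, proved that it is unique, and compared it with the minimum rank solution. They left sampling aside, expecting nearby covariance matrices to have nearby solutions.

We ask how near the solutions are, and whether the minimum rank controls this. Write $D(\Sigma)$ for the solution and $d(\Sigma)$ for its diagonal. We say that $d$ *has exponent* β at Σ if, for some constant $C$,

$$\|d(S)-d(\Sigma)\|\le C\|S-\Sigma\|^{\beta}\quad\text{for all symmetric } S \text{ near }\Sigma. \tag{2}$$

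The answer involves the numbers

$$\beta_k=\frac{2^k}{2^{k+1}-1}:\qquad \beta_0=1,\quad \beta_1=\tfrac23,\quad \beta_2=\tfrac47,\quad \beta_3=\tfrac8{15},\ \ldots$$

Among matrices of minimum rank at most $r$, the worst exponent is exactly $\beta_k$ with $k=\min\{r,\lfloor n/2\rfloor-1\}$ (Theorems 3 and 4). The bound does not require the minimum trace solution to have small rank. In fact, the exponent $\beta_{r-1}$ can fail only if that solution is the unique solution of minimum rank.

The comparison theorem of Della Riccia and Shapiro assumes that a reduced matrix of rank $r$ has no vanishing principal minor of size $r$. We call this *general position*. It guarantees the exponent $\beta_{r-1}$. For $r\ge2$ and $n>(r+1)^2$ we construct a model in general position that attains this exponent in almost every direction of perturbation (Theorem 5). With normal data and two, three or four factors, the resulting sampling rates are $m^{-1/3}$, $m^{-2/7}$ and $m^{-4/15}$.

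Shapiro [1982, 2019] developed the sampling theory of MTFA under regularity conditions. Shapiro and ten Berge [2000] obtained its asymptotic bias from second derivatives, for reduced ranks at or above the Ledermann bound. Li and Shkolnik [2024] bounded the error of a penalized variant under an incoherence assumption. The dual of MTFA is the max-cut semidefinite program, in which strict complementarity can fail [de Carli Silva & Tunçel, 2018]. Sturm [2000] bounded errors in degenerate semidefinite systems through the number of facial reduction steps; see also Tanigawa [2017] and Pataki [2026].

The closest work is that of Hu [2026] on relaxations of binary programs. In our terms, he treats correlation matrices whose range lies in a given subspace of codimension $s$ containing a sign vector. He proves the sharp bound $\min\{s,n-s-1\}$ on the number of reduction steps. Our counting argument recovers this upper bound. It also replaces $s$, the rank of the minimum trace solution, by the minimum rank, which can be $1$ when $s=n-1$. Moreover, a long reduction need not produce slow convergence, so the exact exponents require both a refinement of Sturm's bound and new examples.

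We use the following notation. The norm is Euclidean (Frobenius), and $\langle A,B\rangle=\operatorname{tr}A^tB$. The coordinatewise product of vectors is $x\circ y$, and $x^2=x\circ x$. The vector of ones is $\mathbf 1$, the unit coordinate vectors are $\xi_i$, and $N(A)$ is the null space of $A$. The diagonal matrices $D,\Delta$ have diagonals $d,\delta$. For an index set $T$ and a subspace $N$, we write $x_T$ for the restriction of $x$ to $T$, and $N|_T=\{x_T:x\in N\}$. The letters $c,C$ denote positive constants. A weighted problem with nonzero weights $w_i$ reduces to ours on replacing $\sigma_{ij}$ by $w_iw_j\sigma_{ij}$.

## Convex Analysis

Fix one of the two problems. Let $\mathcal F$ be the set of Gramian matrices $X$ with $\operatorname{diag}X=\mathbf 1$ in MTFA, and with $\operatorname{diag}X\ge\mathbf 1$ in CMTFA. Theorems 3 and 4 of Della Riccia and Shapiro [1982] can be stated as follows.

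*Theorem 1.* The solution is unique. A feasible $D$ is the solution if and only if some $X\in\mathcal F$ satisfies $(\Sigma-D)X=0$ and $d_i(X_{ii}-1)=0$ for all $i$.

From now on $D=D(\Sigma)$ and $G=\Sigma-D$. For $X\in\mathcal F$ put

$$g(X)=\langle\Sigma,X\rangle-\operatorname{tr}D=\langle G,X\rangle+\sum_i d_i(X_{ii}-1). \tag{3}$$

Every term on the right is nonnegative. Hence the matrices $X$ of Theorem 1 are the zeros of $g$, and also the minimizers of $\langle\Sigma,X\rangle$ on $\mathcal F$. We denote this set by $\mathcal X(\Sigma)$, or simply $\mathcal X$. Since $I\in\mathcal F$, each $X\in\mathcal X(S)$ satisfies $\langle S,X\rangle\le\operatorname{tr}S$. The sets $\mathcal X(S)$ are therefore uniformly bounded for $S$ near Σ.

We also need three classical facts, all in finite dimension.

*Theorem 2.*

(a) If a nonempty polyhedron does not meet the relative interior of a nonempty convex set $K$, the two can be separated by a hyperplane not containing $K$ [Rockafellar, 1970, Theorem 20.2].

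(b) The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints [Hoffman, 1952].

(c) An interior point of the convex hull of a set in $R^q$ is interior to the convex hull of at most $2q$ of its points (Steinitz's theorem).

## Perturbation Bounds in MTFA and CMTFA

We say that Σ has *growth of order* $p\ge2$ if, on each bounded subset of $\mathcal F$,

$$\operatorname{dist}(X,\mathcal X)\le C\,g(X)^{1/p}. \tag{4}$$

Growth of order $p$ implies growth of every larger order. Deriving stability from growth is a standard device [Bonnans & Shapiro, 2000]. Here it passes to $d$ through identity (5) below.

*Lemma 1.* Growth of order $p$ implies the exponent $p/(2p-2)$. In particular, growth of order $2^{k+1}$ implies the exponent $\beta_k$.

*Proof.* Let $S=\Sigma+E$, $D'=D(S)$ and $X'=VV^t\in\mathcal X(S)$. From $(S-D')V=0$ we obtain

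$$(D'-D)V=GV+EV. \tag{5}$$

The rows of $V$ have length at least one, and $\|GV\|^2\le C\langle G,X'\rangle$. Thus

$$\|d'-d\|\le C\{g(X')^{1/2}+\|E\|\}.$$

For every $X\in\mathcal X$ we have $0\le\langle S,X-X'\rangle=\langle E,X-X'\rangle-g(X')$. Hence $g(X')\le\|E\|\operatorname{dist}(X',\mathcal X)$, and (4) gives

$$g(X')\le C\|E\|^{p/(p-1)}. \tag{6}$$

The assertion follows. □

To establish growth we use facial reduction [Borwein & Wolkowicz, 1981], in a form that allows polyhedral constraints [cf. Lourenço, Muramatsu & Tsuchiya, 2018]. Let $J=\{i:d_i=0\}$ in CMTFA, and let $J$ be empty in MTFA. Put $N_0=N(G)$ and

$$P=\{y:\ y_i=1\text{ for } i\notin J,\quad y_i\ge1\text{ for } i\in J\}.$$

Then $\mathcal X$ consists of the Gramian matrices with range in $N_0$ and diagonal in $P$.

Suppose that a subspace $N_{j-1}$ contains the range of every member of $\mathcal X$ but equals none of these ranges. Let $K$ be the cone of diagonals of Gramian matrices with range in $N_{j-1}$. Then $P$ meets $K$ but not its relative interior. By Theorem 2(a) there is a vector $\delta_j$ such that $\delta_j^ty\le0$ on $P$, while $x^t\Delta_jx$ is nonnegative and not identically zero on $N_{j-1}$. (The separating level is zero because $K$ is a cone that meets $P$.) Define

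$$N_j=\{x\in N_{j-1}: x^t\Delta_jx=0\}=\{x\in N_{j-1}:x^t\Delta_jy=0\text{ for all }y\in N_{j-1}\}. \tag{7}$$

Every $X\in\mathcal X$ has $\langle\Delta_j,X\rangle=0$, so its range lies in $N_j$. The maximum of $\delta_j^ty$ on $P$ is zero, which means that

$$\delta_j^t\mathbf 1=0,\qquad \delta_{ji}\le0\quad(i\in J). \tag{8}$$

The process ends with a *chain* $N_0\supsetneq\cdots\supsetneq N_h$, of length $h\ge0$, in which $N_h$ is the range of some $\bar X\in\mathcal X$. As $\bar X_{ii}\ge1$, no coordinate vanishes identically on any $N_j$.

Part (a) of the next lemma is Sturm's [2000] bound in the present setting. Part (b) saves one step.

*Lemma 2.*

(a) Σ has growth of order $2^{h+1}$.

(b) Suppose that $h\ge1$, that $\dim N_h=1$, and that every $i\in J$ lies in the support of some $\delta_j$. Then Σ has growth of order $2^h$.

*Proof.* Let $X=VV^t$ range over a bounded subset of $\mathcal F$. We may assume $g=g(X)\le1$. By (3), $\operatorname{diag}X$ is within $O(g)$ of $P$. Put $\eta_j=g^{1/2^{j+1}}$. Let $V_j$ be obtained by projecting the columns of $V$ orthogonally on $N_j$, and let $X_j=V_jV_j^t$. We claim that

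$$V-V_j=O(\eta_j),\quad\text{and hence}\quad X-X_j=O(\eta_j). \tag{9}$$

For $j=0$ this follows from $\langle G,X\rangle\le g$. If it holds for $j-1$, then (7) gives

$$c\|V_{j-1}-V_j\|^2\le\langle\Delta_j,X_{j-1}\rangle=\langle\Delta_j,X\rangle+O(\eta_{j-1})\le C\eta_{j-1}. \tag{10}$$

This proves (9) for $j$.

By Theorem 2(b), there is a symmetric matrix $Y$ with range in $N_h$ and diagonal in $P$ such that $Y-X_h=O(\eta_h)$. Since $\bar X$ is positive definite on $N_h$, the matrix $(Y+\tau\bar X)/(1+\tau)$ is Gramian for some nonnegative $\tau=O(\eta_h)$. It belongs to $\mathcal X$ and is within $O(\eta_h)$ of $X$. This proves (a).

For (b), relations (8) and (10) give $\sum_i\delta_{ji}(X_{ii}-1)\ge-C\eta_{j-1}$. The terms with $i\notin J$ are $O(g)$, and the others are nonpositive. So every term is $O(\eta_{j-1})$, and the assumption on supports yields

$$\operatorname{diag}X=\mathbf 1+O(\eta_{h-1}).$$

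Applied to $\bar X$, for which $g=0$, this shows that $\bar X=xx^t$ with all $x_i=\pm1$. By (9), the rows of $V$ are $v_i=x_iu+O(\eta_h)$ for a common vector $u$. Therefore

$$X_{ii}+X_{ll}-2x_ix_lX_{il}=\|x_iv_i-x_lv_l\|^2=O(\eta_h^2)=O(\eta_{h-1}).$$

It follows that $X-\bar X=O(\eta_{h-1})$. □

## Relation Between Stability and Minimum Rank

Let $N$ be a subspace on which no coordinate vanishes identically. For a partition $\mathcal T$ of $\{1,\ldots,n\}$ define

$$\chi(N,\mathcal T)=\sum_{B\in\mathcal T}(2\dim N|_B-1)-\dim N. \tag{11}$$

The sum in (11) also occurs, for a different purpose, in Draisma, Eggleston, Pendavingh, Rau and Yuen [2024]. We have $\chi\ge0$, because $\dim N|_B\ge1$ and $\sum_B\dim N|_B\ge\dim N$. For the partition into singletons, χ is the codimension of $N$. If $\dim N=1$, then χ is the number of blocks minus one.

Given $\mathcal T$, call a block $B$ *active at step* $j$ if the bilinear form $\sum_{i\in B}\delta_{ji}x_iy_i$ is not identically zero on $N_{j-1}|_B$. At least one block is active.

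*Lemma 3.* Let $\mathcal T'$ arise from $\mathcal T$ by merging the blocks active at step $j$. Then

$$\chi(N_j,\mathcal T')\le\chi(N_{j-1},\mathcal T)-1.$$

*Proof.* Let there be $a$ active blocks, with union $T$. Let $U$ be the direct sum of the spaces $N_{j-1}|_B$ over these blocks, and put

$$u=\dim U,\qquad e=\dim N_{j-1}|_T,\qquad e'=\dim N_j|_T.$$

Inactive blocks contribute nothing to $x^t\Delta_jy$ on $N_{j-1}$. By (7), a vector $x\in N_{j-1}$ therefore lies in $N_j$ exactly when $x_T$ is $\Delta_j$-orthogonal to $N_{j-1}|_T$. In particular,

$$\dim N_{j-1}-\dim N_j=e-e'.$$

The form is nonzero on each of the $a$ summands of $U$, so its null space in $U$ has dimension at most $u-a$. The $\Delta_j$-orthogonal complement in $U$ of an $e$-dimensional subspace thus has dimension at most $(u-e)+(u-a)$. Hence $e+e'\le2u-a$.

The terms of (11) for inactive blocks cannot increase. So the change in χ is at most

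$$(2e'-1)-(2u-a)+(e-e')\le-1.\qquad\square$$

The next lemma brings in the minimum rank. Like the comparison theorem of Della Riccia and Shapiro, it examines the coordinates in which two diagonal solutions differ.

*Lemma 4.* Let Ψ be any diagonal matrix, and let $r=\operatorname{rank}(\Sigma-\Psi)$. Then $h\le r$. If $\Psi\ne D$, then $h\le r-1$.

*Proof.* By Lemma 3, $h\le\chi(N_0,\mathcal T)$ for every partition $\mathcal T$. If $\Psi=D$, the partition into singletons has $\chi=r$.

Otherwise let $T$ be the set of indices at which Ψ and $D$ differ. Let $\mathcal T$ consist of $T$ and the singletons of its complement $T^c$. Put $L=\Sigma-\Psi$, and let $q$ be the rank of the columns of $L$ indexed by $T^c$. For vectors with $x_T=0$ we have $Gx=Lx$. Hence

$$\dim N_0=\dim N_0|_T+|T^c|-q,\qquad \chi(N_0,\mathcal T)=\dim N_0|_T+q-1.$$

For $x\in N_0$, the vector $(D-\Psi)x=Lx$ lies in the range of $L$ and vanishes on $T^c$. The rows of $L$ indexed by $T^c$ have rank $q$, so such vectors form a space of dimension $r-q$. Since $(D-\Psi)x$ determines $x_T$, we get $\dim N_0|_T\le r-q$. Thus $\chi(N_0,\mathcal T)\le r-1$. □

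*Theorem 3.* Let Σ be positive definite, and let $\Sigma-\Psi$ have rank $r$ for some diagonal Ψ. In both MTFA and CMTFA, Σ has growth of order $2^{k+1}$, and $d$ has exponent $\beta_k$ at Σ, for each of the following values of $k$:

(a) $k=\min\{r,\lfloor n/2\rfloor-1\}$;

(b) $k=r-1$, if $\Psi\ne D(\Sigma)$;

(c) $k=r-1$, if $r\ge1$ and all principal minors of $\Sigma-\Psi$ of size $r$ are nonzero.

*Proof.* By Lemma 1 it suffices to prove growth. Lemmas 2(a) and 4 give the value $k=r$, and they give (b). Let $s=\operatorname{rank}G$. We first show that

$$h=s\ge1\ \text{ and }\ \dim N_h=1\quad\text{imply growth of order }2^h. \tag{12}$$

Start from the partition into singletons, for which $\chi=s$, and apply Lemma 3 at each step. The final value of χ is zero, so the final partition has a single block. Each singleton $\{i\}$ was therefore active at some step $j$, which requires $\delta_{ji}\ne0$. Now Lemma 2(b) gives (12).

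Lemma 4 with $\Psi=D$ gives $h\le s$. Counting dimensions along the chain gives $h\le n-s-\dim N_h$. Thus $2h\le n-1$. If $2h\le n-2$, then $h\le\lfloor n/2\rfloor-1$ and Lemma 2(a) applies. If $2h=n-1$, then the hypotheses of (12) hold and $h=\lfloor n/2\rfloor$. This proves (a).

For (c) we may assume $\Psi=D$ and $h=r$, the other cases being covered already. Then $G=\Lambda\Lambda^t$, where any $r$ rows of the $n\times r$ matrix Λ are independent. Suppose that $\delta_1$ has $z$ zero coordinates. By (7), $\Delta_1$ maps $N_1$ into the space of vectors in $N_0^\perp=\operatorname{range}\Lambda$ that vanish at those coordinates. This space has dimension $\max\{r-z,0\}$. The map is nonzero, since no coordinate vanishes identically on $N_1$, and so $z<r$. Its kernel has dimension at most $z$. Hence $\dim N_1\le r$. The remaining $r-1$ steps force $\dim N_h=1$, and (12) completes the proof. □

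*Corollary 1.* Suppose that $\Sigma-\Psi$ has rank $r\ge1$ and that $d$ does not have exponent $\beta_{r-1}$ at Σ. Then $\Psi=D(\Sigma)$, and no other diagonal matrix reduces Σ to rank $r$ or less.

*Remark 1.* Neither Ψ nor $\Sigma-\Psi$ was assumed to be Gramian, whereas both are Gramian in the examples below. The results therefore hold under each of the usual definitions of minimum rank.

## Sharpness of the Exponents

Let $k\ge1$, let $G$ be Gramian, and let $\Sigma=I+G$. Consider linearly independent vectors $f_0,\ldots,f_{k+1}$ in $N(G)$, and put $A_j=\operatorname{span}\{f_0,\ldots,f_j\}$. We say that these vectors and a matrix $H$ form a *ladder* if:

(L1) $f_0^2+f_1^2=\mathbf 1$;

(L2) for $2\le j\le k$ we have $f_j^2=f_0\circ a_j+f_1\circ b_j$ with $a_j,b_j\in A_{j+1}$;

(L3) $H=f_0a^t+af_0^t+f_1b^t+bf_1^t$ with $a,b\in A_2$, and $\operatorname{diag}H=0$.

Theorem 1, applied with $X^\circ=f_0f_0^t+f_1f_1^t$, shows that $D(\Sigma)=I$. By Theorem 3 the MTFA solution stays positive near Σ, and so coincides there with the CMTFA solution. In this section we may therefore work with MTFA alone.

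The repeated squaring in the following proof is modelled on Example 2 of Sturm [2000].

*Lemma 5.* Given a ladder, for small $t$ of either sign there is $X(t)\in\mathcal F$ with

$$X(t)=X^\circ+tH+O(t^2),\qquad g(X(t))=O(t^{2^{k+1}}).$$

*Proof.* Let $t\ne0$. Put $c_1=t$ and $c_j=\Gamma c_{j-1}^2$ for $2\le j\le k+1$, where Γ is a large constant and $\Gamma|t|\le1$. Then $|c_1|\ge c_2\ge\cdots\ge c_{k+1}>0$. Let $B_j$ be the symmetric part of $f_0a_j^t+f_1b_j^t$, and define

$$Y=X^\circ+tH+\sum_{j=2}^{k+1}c_jf_jf_j^t-\sum_{j=2}^{k}c_jB_j .$$

The coefficient matrix of $Y$ with respect to $f_0,\ldots,f_{k+1}$ has the form

$$\begin{bmatrix}I_2+O(t)&M^t\\ M&\operatorname{diag}(c_2,\ldots,c_{k+1})\end{bmatrix}.$$

The row $M_j$ that belongs to $f_j$ receives contributions only from the terms $c_iB_i$ with $i\ge j-1$, and from $tH$ when $j=2$. Hence $\|M_j\|\le C_0|c_{j-1}|$, with $C_0$ independent of Γ. The Schur complement

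$$I_2+O(t)-\sum_jM_j^tM_j/c_j$$

has smallest eigenvalue at least $1-O(|t|)-kC_0^2/\Gamma$. So $Y$ is Gramian when Γ is fixed large enough and $t$ is small.

By (L1)–(L3), $\operatorname{diag}Y=\mathbf 1+c_{k+1}f_{k+1}^2$. Thus $R=\operatorname{diag}(Y_{ii}^{-1/2})$ equals $I+O(t^{2^k})$. Take $X(t)=RYR$. Since $GY=0$,

$$g(X(t))=\langle G,(R-I)Y(R-I)\rangle=O(t^{2^{k+1}}).\qquad\square$$

For a positive definite $S$ put

$$\rho(S)=\operatorname{tr}D(\Sigma)+\langle S-\Sigma,X^\circ\rangle-\operatorname{tr}D(S)=\max_{X\in\mathcal F}\{\langle S-\Sigma,X^\circ-X\rangle-g(X)\}. \tag{13}$$

This quantity is nonnegative, and the maximum is attained on $\mathcal X(S)$.

*Lemma 6.* Suppose that a ladder is given and that Σ has growth of order $p=2^{k+1}$. Let $S_m=\Sigma+\varepsilon_mE_m$, where $0<\varepsilon_m\to0$, $E_m\to E$ and $\langle E,H\rangle\ne0$. Suppose that each function $\langle E_m,\cdot\rangle$ is constant on $\mathcal X$. Then, for some $c>0$ and all large $m$,

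$$\rho(S_m)\ge c\,\varepsilon_m^{2\beta_k},\qquad\|d(S_m)-d(\Sigma)\|\ge c\,\varepsilon_m^{\beta_k}.$$

*Proof.* Write $\varepsilon=\varepsilon_m$. Substitute $X(t)$ in (13), with $t$ small and $t\langle E,H\rangle<0$. This gives $\rho(S_m)\ge c\varepsilon|t|-C|t|^p$. Taking $|t|$ to be a small multiple of $\varepsilon^{1/(p-1)}$ yields $\rho(S_m)\ge c\varepsilon^{p/(p-1)}$, which is the first assertion.

Now let $X'=VV^t\in\mathcal X(S_m)$. Because $\langle E_m,\cdot\rangle$ is constant on $\mathcal X$, relations (13) and (4) give

$$\rho(S_m)\le\|S_m-\Sigma\|\operatorname{dist}(X',\mathcal X)\le C\|S_m-\Sigma\|\,g(X')^{1/p}. \tag{14}$$

Hence $g(X')\ge c\varepsilon^{2\beta_k}$. In MTFA, $\|GV\|^2\ge c\langle G,X'\rangle=c\,g(X')$, and the rows of $V$ have unit length. So (5) gives

$$\|d(S_m)-d(\Sigma)\|\ge\|GV\|-C\varepsilon\ge c\varepsilon^{\beta_k}-C\varepsilon.$$

Since $\beta_k<1$, the second assertion follows. □

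*Theorem 4.* Let $n\ge2$, $r\ge0$ and $k=\min\{r,\lfloor n/2\rfloor-1\}$. There are a Gramian $n\times n$ matrix $G$ of rank $k$ and a symmetric matrix $E$ such that $\Sigma=I+G$ satisfies

$$\|d(\Sigma+\varepsilon E)-d(\Sigma)\|\ge c\,\varepsilon^{\beta_k}$$

for all small $\varepsilon>0$, in both MTFA and CMTFA.

*Proof.* For $k=0$ take $\Sigma=E=I$. Let $k\ge1$. Adjoining uncorrelated variables does not affect the solution for the others, so we may assume $n=2k+2$.

Label the variables $0$, $1$, and $j^+,j^-$ for $2\le j\le k+1$. Put $u_1=0$, $u_j=\xi_{j^+}+\xi_{j^-}$ and $v_j=\xi_{j^+}-\xi_{j^-}$. Define the linearly independent vectors

$$f_0=\xi_0+\sum_{j\text{ even}}u_j,\qquad f_1=\xi_1+\sum_{j\text{ odd}}u_j,\qquad f_j=v_j+u_{j-1}\quad(2\le j\le k+1).$$

Let $G$ be any Gramian matrix with null space $A_{k+1}$. Its rank is $k$, and Theorem 3 gives growth of order $2^{k+1}$.

Condition (L1) is clear. Write $\bar\jmath\in\{0,1\}$ for the parity of $j$. Then $f_{\bar\jmath}\circ f_{j+1}=u_j$ for $1\le j\le k$. As $f_j^2=u_j+u_{j-1}$, condition (L2) follows. The case $j=1$ says that $f_1\circ f_2=0$, so $H=f_1f_2^t+f_2f_1^t$ satisfies (L3).

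We next show that every $X\in\mathcal X$ has range in $A_1$. Suppose that its range lies in $A_j$, where $j\ge2$. For $x=\sum_{i\le j}\alpha_if_i$ we have

$$x_{j^+}^2+x_{j^-}^2-2x_{\bar\jmath}^2=2\alpha_j^2 .$$

Write $X$ as a sum of matrices $xx^t$ with $x\in A_j$, and add these identities. The left side sums to $1+1-2=0$. Thus every $\alpha_j$ vanishes, and the range lies in $A_{j-1}$. Descending induction proves the claim.

Since $f_2=v_2$ is orthogonal to $A_1$, we have $\langle H,X\rangle=0$ on $\mathcal X$. Lemma 6 now applies with $E_m=E=H$ along every sequence $\varepsilon_m\to0$, and this proves the theorem. □

*Remark 2.* The smallest example is the one-factor model with loadings $(-2,0,1,1)^t$ and unit unique variances. Raising $\sigma_{23}$ and lowering $\sigma_{24}$ by ε moves the solution by an amount of exact order $\varepsilon^{2/3}$.

*Remark 3.* Adding a multiple of $I$ makes any symmetric matrix positive definite. Thus Theorem 3 shows that every linear function on the $n\times n$ correlation matrices has growth of order $2^{\lfloor n/2\rfloor}$ away from its set of minimizers. For $n\ge4$, Theorem 4 and Lemma 1 show that no smaller order serves for all such functions.

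## Loadings in General Position

The preceding examples use special loadings and a special perturbation. We now remove both features, at the cost of the one step that Theorem 3(c) makes unavoidable.

Fix $r\ge2$ and define polynomials $\phi_0,\ldots,\phi_r$ in a variable $s$. For $r\le3$ let $\phi_j=s^j$. For $r\ge4$ let

$$\phi_0=1,\qquad\phi_1=s,\qquad\phi_{j+1}=\kappa(\phi_j^2-1)\quad(1\le j<r), \tag{15}$$

where κ is a large constant. In either case the degrees increase strictly. Let $\mathcal Q$ be the span of the products $\phi_a\phi_b$ with $a\le r-1$ and $b\le r$.

For $r\le3$, $\mathcal Q$ consists of the polynomials of degree less than $2r$. For $r\ge4$, the squares can be eliminated by (15). Each member of $\mathcal Q$ is then $Q(\phi_1,\ldots,\phi_r)$, where $Q$ has degree at most two and is affine in each variable separately. In both cases

$$\dim\mathcal Q\le1+r(r+1)/2. \tag{16}$$

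*Lemma 7.* If κ is large enough, there are points $s_1,\ldots,s_r$ such that the only member of $\mathcal Q$ that is nonnegative on the real line and vanishes at all of them is zero.

*Proof.* For $r\le3$ take any distinct points. A polynomial of degree less than $2r$ with $r$ double zeros is zero.

Let $r\ge4$. Given $e\in\{\pm1\}^{r-1}$ and a real number $y$, define, for large κ,

$$y_r=y,\qquad y_j=e_j(1+y_{j+1}/\kappa)^{1/2}\quad(j=r-1,\ldots,1),\qquad s(e,y)=y_1.$$

At the point $s(e,y)$ we have $\phi_j=y_j$ for $j\ge1$. Hence $(\phi_1,\ldots,\phi_r)$ at this point tends to $(e,y)$ as $\kappa\to\infty$.

For $i<r$ let $e^{(i)}$ have its only negative entry in position $i$, and let $e^{(r)}=-\mathbf 1$. Take $s_i=s(e^{(i)},0)$. Suppose that the assertion fails along a sequence $\kappa\to\infty$. Normalize the coefficients of the corresponding polynomials $Q$ and pass to a convergent subsequence. The limit $Q\ne0$ satisfies

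$$Q(e,y)\ge0\ \text{ for all } e,y,\qquad Q(e^{(i)},0)=0\ \text{ for all } i.$$

Being affine in $y$ and nonnegative, $Q(e,y)$ does not depend on $y$.

Each coordinate, and each product of two distinct coordinates, has mean $\theta=(r-4)/r$ over $e^{(1)},\ldots,e^{(r)}$. Therefore

$$0=\frac1r\sum_iQ(e^{(i)},0)=\theta\,Q(\mathbf 1,0)+(1-\theta)\,2^{1-r}\sum_eQ(e,0).$$

Since $0\le\theta<1$, all the values $Q(e,y)$ vanish. As $Q$ is affine in each variable, $Q=0$, a contradiction. □

*Theorem 5.* Let $r\ge2$ and $n>(r+1)^2$. There are an $n\times r$ matrix Λ with all minors of size $r$ nonzero, a symmetric matrix $H\ne0$, and a vector δ with $r$ negative and $n-r$ positive coordinates, such that $\Sigma=I+\Lambda\Lambda^t$ has the following properties in both MTFA and CMTFA.

(a) $D(\Sigma)=I$, and this is the unique minimum rank solution.

(b) Let $S_m=\Sigma+\varepsilon_mE_m$, where $0<\varepsilon_m\to0$, $E_m\to E$ and $\langle E,H\rangle\ne0$. Then, for some $c,C>0$ and all large $m$,

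$$c\,\varepsilon_m^{\beta_{r-1}}\le\|d(S_m)-d(\Sigma)\|\le C\varepsilon_m^{\beta_{r-1}}.$$

(c) Along every such sequence, the unit vector in the direction of $d(\Sigma)-d(S_m)$ tends to $\delta/\|\delta\|$.

*Proof.* We first construct Λ. Let $\ell_s$ denote evaluation at $s$, regarded as a linear functional on $\mathcal Q$. Take $s_1,\ldots,s_r$ from Lemma 7. The functional $\ell_{s_1}+\cdots+\ell_{s_r}$ is interior to the convex cone generated by all the $\ell_s$. Otherwise separation would give a nonzero, nonnegative member of $\mathcal Q$ vanishing at $s_1,\ldots,s_r$.

By (16), $n-r\ge2\dim\mathcal Q$. So Theorem 2(c) provides points $s_{r+1},\ldots,s_n$ whose evaluations already generate a cone with that functional in its interior. These evaluations span the dual space of $\mathcal Q$, and

$$\sum_{i=1}^n\mu_i\pi(s_i)=0\qquad(\pi\in\mathcal Q), \tag{17}$$

with $\mu_i=-1$ for $i\le r$ and $\mu_i>0$ for $i>r$. Both properties survive a small change of all the points, once the positive weights are adjusted. Each minor of size $r$ of the matrix $(\phi_j(s_i))_{i\le n,\,j<r}$ is a nonzero polynomial in the points. We may therefore assume that none of these minors vanishes.

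Define

$$f_j=\Big(\frac{\phi_j(s_i)}{\sqrt{1+s_i^2}}\Big)_{i\le n}\quad(0\le j\le r),\qquad\delta_i=\mu_i(1+s_i^2),\qquad\Lambda=\Delta[f_0,\ldots,f_{r-1}].$$

All minors of Λ of size $r$ are nonzero. Put $G=\Lambda\Lambda^t$ and $N=N(G)$. By (17), the vectors $f_0,\ldots,f_r$ lie in $N$. They are independent, because a member of $\mathcal Q$ that vanishes at every $s_i$ is zero.

These vectors give a ladder with $k=r-1$. Condition (L1) is immediate. Condition (L2) is empty for $r=2$. It reads $f_2^2=f_1\circ f_3$ for $r=3$, and $f_j^2=f_0\circ(f_0+f_{j+1}/\kappa)$ for $r\ge4$. Finally $f_1^2=f_0\circ a$, where $a=f_2$ for $r\le3$ and $a=f_0+f_2/\kappa$ for $r\ge4$. Thus

$$H=f_0a^t+af_0^t-2f_1f_1^t$$

is nonzero and satisfies (L3). In particular $D(\Sigma)=I$, and as before it suffices to treat MTFA.

Next we prove that $\mathcal X=\{X^\circ\}$. The form $x^t\Delta y$ vanishes for $x\in A_{r-1}$ and $y\in N$. We claim that

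$$x^t\Delta x>0\qquad(x\in N,\ x\notin A_{r-1}). \tag{18}$$

Otherwise the form would be nonpositive on the $(r+1)$-dimensional span of $A_{r-1}$ and $x$. But this span contains a nonzero vector whose first $r$ coordinates vanish, and the form is positive at such a vector.

Since $\operatorname{tr}\Delta=f_0^t\Delta f_0+f_1^t\Delta f_1=0$, every $X\in\mathcal X$ has $\langle\Delta,X\rangle=0$. By (18) its range lies in $A_{r-1}$. Write $X$ as a sum of matrices $xx^t$, and let $\psi_x\in\operatorname{span}\{\phi_0,\ldots,\phi_{r-1}\}$ be the polynomial corresponding to $x$. The polynomial $\sum_x\psi_x^2-1-s^2$ belongs to $\mathcal Q$ and vanishes at every $s_i$, so it is zero. Hence each $\psi_x$ has degree at most one, and comparison of coefficients gives $X=X^\circ$.

Theorem 3(c) gives growth of order $2^r$ and the upper bound in (b). As $\mathcal X$ is a single point, Lemma 6 gives the lower bound.

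For (c), let Θ be a limit point of $(D(\Sigma)-D(S_m))/\|d(\Sigma)-d(S_m)\|$. By (b), $\varepsilon_m$ is negligible compared with the denominator. The matrix $G+\varepsilon_mE_m+D(\Sigma)-D(S_m)$ is Gramian, so $x^t\Theta x\ge0$ on $N$. The function $\operatorname{tr}D(S)=\min_{\mathcal F}\langle S,X\rangle$ is Lipschitz, so $\operatorname{tr}\Theta=0$.

By (L1) it follows that $f_0^t\Theta f_0=f_1^t\Theta f_1=0$, and hence $\Theta f_0,\Theta f_1\in N^\perp$. Then (L2) gives $f_j^t\Theta f_j=0$ for all $j\le r-1$. Consequently

$$\Theta A_{r-1}\subset N^\perp=\Delta A_{r-1}.$$

Thus $A_{r-1}$ is invariant under the diagonal matrix $\Delta^{-1}\Theta$ and is spanned by eigenvectors of it. A nonzero vector of $A_{r-1}$ has at most $r-1$ zero coordinates, and $n>2r$. Any two of these eigenvectors therefore have overlapping supports, and so have the same eigenvalue. Since $f_0$ has no zero coordinate, Θ is a multiple of Δ. The multiple is positive by (18) with $x=f_r$, and (c) follows.

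Finally, for each $i$ choose disjoint sets $T,U$ of $r$ indices, neither containing $i$. The off-diagonal block $\Sigma_{TU}=\Lambda_T\Lambda_U^t$ is nonsingular. If $\Sigma-\Psi$ has rank at most $r$, its minor with rows $T\cup\{i\}$ and columns $U\cup\{i\}$ vanishes. This gives the classical formula [Albert, 1944]

$$\Psi_{ii}=\sigma_{ii}-\Sigma_{iU}\Sigma_{TU}^{-1}\Sigma_{Ti}. \tag{19}$$

So Ψ is unique, which completes (a). □

For $r=1$ the exponent $\beta_0=1$ of Theorem 3(c) is also the best possible, as the perturbation $\varepsilon I$ shows whenever $d(\Sigma)>0$.

## Sampling Rates

Let $S_m$ now be the unbiased sample covariance matrix of $m$ independent observations from a population with covariance matrix Σ. If fourth moments are finite, then $S_m-\Sigma=O_P(m^{-1/2})$. For every $k$ allowed by Theorem 3, it follows that

$$d(S_m)-d(\Sigma)=O_P(m^{-\beta_k/2}). \tag{20}$$

*Corollary 2.* Let the population be normal, with Σ as in Theorem 5, and put $\beta=\beta_{r-1}$.

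(a) In MTFA and CMTFA, $m^{\beta/2}\|d(S_m)-d(\Sigma)\|$ is bounded away from zero and infinity in probability.

(b) With probability tending to one, both methods overestimate the $r$ unique variances with $\delta_i<0$ and underestimate all the others.

(c) In MTFA, for all large $m$,

$$c\,m^{-\beta}\le\operatorname{tr}D(\Sigma)-\mathbb E\operatorname{tr}D(S_m)\le C\,m^{-\beta}.$$

*Proof.* The matrices $E_m=\sqrt m(S_m-\Sigma)$ converge in law to a nondegenerate normal symmetric matrix $E$. By the Skorokhod representation we may assume almost sure convergence. Since $\langle E,H\rangle\ne0$ almost surely, (a) and (b) follow from Theorem 5 with $\varepsilon_m=m^{-1/2}$.

By (13) and unbiasedness, the quantity in (c) equals $\mathbb E\rho(S_m)$. Lemma 6 and Fatou's lemma give the lower bound. In MTFA the set $\mathcal F$ is compact, and here $\mathcal X$ is a single point. So (6) and (14), with $p=2^r$, hold for every positive definite $S$ with constants independent of $S$. They give $\rho(S)\le C\|S-\Sigma\|^{2\beta}$. As $\mathbb E\|S_m-\Sigma\|^2=O(1/m)$, Jensen's inequality gives the upper bound. □

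*Remark 4.* The slow rate comes from the method and not from the model. Formula (19) is smooth at Σ, so applying it to $S_m$ estimates the same unique variances at rate $m^{-1/2}$ [cf. Ihara & Kano, 1986].

## Conclusion

The minimum rank and the number of variables together determine the worst pointwise Hölder exponent of the minimum trace solution. General position improves the bound from $\beta_r$ to $\beta_{r-1}$ and, for $n>(r+1)^2$, no further. With two or more factors, it can happen that MTFA recovers an identified model exactly in the population and still converges more slowly than $m^{-1/2}$ in samples. In the models of Theorem 5, the estimated total error variance, on which the minimum trace bound to reliability rests, has a bias of order $m^{-\beta_{r-1}}$ under normal sampling. A second-order expansion would give order $m^{-1}$.

These are worst-case statements. When some member of $\mathcal X$ has range $N(\Sigma-D)$, the chain has length zero and the exponent is one. We have not determined the smallest $n$ for which Theorem 5 holds, nor whether the sampling bound (20) is attained with $k=r\ge1$.
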